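# A Short Consistency Proof for Conditional Embeddings with Applications to the Sum Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the theorem of Song, Huang, Smola and Fukumizu that the empirical conditional embedding converges at the rate $O_p((m\lambda)^{-1/2}+\lambda^{1/2})$. We compare the weights of the estimator with explicit weights supplied by the hypothesis of the theorem. Completing one square bounds their difference, and what remains is the convergence of ordinary sample means. The proof needs no resolvent estimates, operator square roots or spectral theory, and it covers all values of $\lambda$ simultaneously. The same calculation applies to the kernel sum rule and gives a faster rate for well-specified models.

## 1. Introduction

Kernel embeddings represent a distribution by its expected feature map in a reproducing kernel Hilbert space (RKHS) (Smola et al., 2007). Song et al. (2009) extended this representation to conditional distributions. They identified the embedding of $P(Y|x)$ with $\mathcal C_{YX}\mathcal C_{XX}^{-1}k(x,\cdot)$ in their Theorem 4, and gave a regularized estimator in their Theorem 5. Their main guarantee, Theorem 6, states that the error from $m$ observations is $O_p((m\lambda)^{-1/2}+\lambda^{1/2})$ when $k(x,\cdot)$ lies in the range of $\mathcal C_{XX}$. Its proof was omitted.

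The established argument for such rates passes through a regularized population embedding, and bounds the estimation and approximation errors separately by operator inequalities (Fukumizu et al., 2013). We work instead with the vector of $m$ weights that defines the estimator. Our contributions are the following.

1. We prove the consistency theorem from first principles, for the original centered estimator and at the stated rate. The conditional expectations need not lie in the RKHS, and $\mathcal C_{XX}$ need not be injective.
2. We make explicit the moment condition that the original statement leaves implicit, and show that it cannot be dropped.
3. We apply the same calculation to uncentered operators, the sum rule and well-specified models.

The calculation adapts a classical estimate for Tikhonov regularization. Section 5 discusses this source and the other work we draw on.

## 2. Embeddings and Covariance Operators

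We begin with notation, which follows Song et al. (2009). Let $\mathcal F$ and $\mathcal G$ be separable RKHSs on the domains of random variables $X$ and $Y$. Their kernels are $k$ and $l$, with measurable feature maps $\varphi(x)=k(x,\cdot)$ and $\phi(y)=l(y,\cdot)$. Throughout, $\mathbb E[k(X,X)]$ and $\mathbb E[l(Y,Y)]$ are finite.

**Mean maps.** Write $\mu_X=\mathbb E[\varphi(X)]$ and $\mu_Y=\mathbb E[\phi(Y)]$. If $Z_1,\dots,Z_m$ are i.i.d. copies of a square-integrable random element $Z$ of a Hilbert space, then

$$
\mathbb E\Big\|\frac1m\sum_{i=1}^m Z_i-\mathbb EZ\Big\|^2=\frac1m\,\mathbb E\|Z-\mathbb EZ\|^2, \tag{1}
$$

because the cross terms vanish. By Markov's inequality, such a sample mean has error $O_p(m^{-1/2})$.

**Cross-covariance operator.** For $f\in\mathcal F$, let

$$
\mathcal C_{YX}f=\mathbb E[f(X)\phi(Y)]-\mathbb E[f(X)]\,\mu_Y, \tag{2}
$$

so that $\langle g,\mathcal C_{YX}f\rangle=\operatorname{Cov}[g(Y),f(X)]$ for $g\in\mathcal G$. Replacing $\phi(Y)$ and $\mu_Y$ by $\varphi(X)$ and $\mu_X$ defines $\mathcal C_{XX}$.

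**Estimator.** Let $(x_i,y_i)_{i=1}^m$ be i.i.d. copies of $(X,Y)$. The feature matrices act on $c\in\mathbb R^m$ by $\Upsilon c=\sum_i c_i\varphi(x_i)$ and $\Phi c=\sum_i c_i\phi(y_i)$. Thus $\Upsilon^\top f=(f(x_i))_{i=1}^m$, and $K=\Upsilon^\top\Upsilon$ is the kernel matrix. The centering matrix $H=I-\frac1m\mathbf 1\mathbf 1^\top$ is an orthogonal projection. For $\lambda>0$, the estimator of Song et al. is

$$
\hat\mu_{Y|x}=\Phi\beta,\qquad (HK+m\lambda I)\beta=H\Upsilon^\top\varphi(x). \tag{3}
$$

The system has a unique solution. Indeed, $(HK+m\lambda I)c=0$ forces $Hc=c$, hence $c^\top Kc+m\lambda\|c\|^2=0$ and $c=0$.

## 3. Consistency of Conditional Embeddings

In this section, we identify the limit of the estimator and then prove the rate.

**Definition 1** *If $\varphi(x)=\mathcal C_{XX}h$ for some $h\in\mathcal F$, set $\mu_{Y|x}:=\mathcal C_{YX}h$.*

This is the element $\mathcal C_{YX}\mathcal C_{XX}^{-1}\varphi(x)$. It does not depend on the choice of $h$: if $\mathcal C_{XX}h_0=0$, then $h_0(X)$ has variance zero, so $\mathcal C_{YX}h_0=0$. Its interpretation is Theorem 4 of Song et al., which we include for completeness with essentially the proof of Fukumizu et al. (2013).

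**Theorem 2** *Let $\varphi(x)=\mathcal C_{XX}h$ and $g\in\mathcal G$. If $f\in\mathcal F$ is a version of $\mathbb E[g(Y)|X=\cdot\,]$, then $\langle g,\mu_{Y|x}\rangle=f(x)$.*

**Proof** Conditioning on $X$ gives
$$
\langle g,\mathcal C_{YX}h\rangle=\operatorname{Cov}[g(Y),h(X)]=\operatorname{Cov}[f(X),h(X)]=\langle f,\mathcal C_{XX}h\rangle=f(x).\qquad\blacksquare
$$

When every $g$ has such a version, $\mu_{Y|x}$ is therefore the conditional mean of $\phi(Y)$. Otherwise it is the surrogate that Song et al. use for that mean. The main theorem covers both cases. Its moment condition is

$$
\mathbb E\big[h(X)^2\,\big(k(X,X)+l(Y,Y)\big)\big]<\infty. \tag{4}
$$

Since $h(X)^2\le\|h\|^2k(X,X)$, this is automatic when $k$ is bounded. It also follows from the square-integrability condition that Song et al. give for mean maps, applied to the features $\varphi(X)\otimes\varphi(X)$ and $\varphi(X)\otimes\phi(Y)$ from which they build the covariance operators.

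**Theorem 3** *Let $\varphi(x)=\mathcal C_{XX}h$, with (4) in force. There are random variables $B_m=O_p(1)$ such that, simultaneously for all $\lambda>0$,*

$$
\|\hat\mu_{Y|x}-\mu_{Y|x}\|_{\mathcal G}\le B_m\big((m\lambda)^{-1/2}+\lambda^{1/2}\big).
$$

**Proof** We compare $\beta$ with the weights $w:=\frac1mH\Upsilon^\top h$. They satisfy

$$
\Phi w=\frac1m\sum_i h(x_i)\phi(y_i)-\Big(\frac1m\sum_i h(x_i)\Big)\Big(\frac1m\sum_i\phi(y_i)\Big).
$$

This is formula (2) for $\mathcal C_{YX}h$ with sample means in place of expectations. Likewise, $\Upsilon w$ is the sample version of $\mathcal C_{XX}h$. By (1) and (4), both

$$
a:=\|\Upsilon w-\varphi(x)\|\qquad\text{and}\qquad b:=\|\Phi w-\mu_{Y|x}\|
$$

are $O_p(m^{-1/2})$.

Put $d=\beta-w$ and $r=\varphi(x)-\Upsilon w-\lambda h$. Equation (3) says that $m\lambda\beta=H\Upsilon^\top(\varphi(x)-\Upsilon\beta)$. Subtracting $m\lambda w=H\Upsilon^\top(\lambda h)$ gives

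$$
m\lambda\,d=H\Upsilon^\top(r-\Upsilon d).
$$

In particular, $Hd=d$. Take the inner product with $d$ and complete the square:

$$
m\lambda\|d\|^2=\langle\Upsilon d,\,r-\Upsilon d\rangle=\tfrac14\|r\|^2-\big\|\Upsilon d-\tfrac12r\big\|^2\le\tfrac14\big(a+\lambda\|h\|\big)^2. \tag{5}
$$

Let $s^2=\frac1m\sum_i l(y_i,y_i)$, which has a fixed finite mean and so is $O_p(1)$. The Cauchy–Schwarz inequality gives $\|\Phi d\|\le s\sqrt m\,\|d\|$. Hence

$$
\|\hat\mu_{Y|x}-\mu_{Y|x}\|\le b+\|\Phi d\|\le b+\frac s2\Big(\frac a{\sqrt\lambda}+\sqrt\lambda\,\|h\|\Big). \tag{6}
$$

Since $m^{-1/2}\le(m\lambda)^{-1/2}+\lambda^{1/2}$ for every $\lambda>0$, we may take $B_m=\sqrt m\,b+\frac s2(\sqrt m\,a+\|h\|)$. ■

This proves Theorem 6 of Song et al. Because $B_m$ does not involve $\lambda$, the conclusion also holds when $\lambda$ is chosen from the data.

**Operator form.** The proof used only the linear system (3). To recover the familiar operator expression, set $u=(\varphi(x)-\Upsilon\beta)/\lambda$, so that $\beta=\frac1mH\Upsilon^\top u$. With $\hat{\mathcal C}_{XX}=\frac1m\Upsilon H\Upsilon^\top$ and $\hat{\mathcal C}_{YX}=\frac1m\Phi H\Upsilon^\top$, we get $(\hat{\mathcal C}_{XX}+\lambda I)u=\varphi(x)$ and $\Phi\beta=\hat{\mathcal C}_{YX}u$. Thus $\hat\mu_{Y|x}=\hat{\mathcal C}_{YX}(\hat{\mathcal C}_{XX}+\lambda I)^{-1}\varphi(x)$.

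**The moment condition.** The next example shows that the original statement must be read with some condition of this kind.

**Proposition 4** *Without (4), the rate in Theorem 3 can fail, even if $\mathcal C_{XX}$ is invertible and $\mathbb E[g(Y)|X=\cdot\,]\in\mathcal F$ for every $g\in\mathcal G$.*

**Proof** Take linear kernels on $\mathbb R$. Let $X$ be symmetric with $P(X^2>t)=t^{-8/7}$ for $t\ge1$, and let $Y=\varepsilon X$ for an independent uniform sign $\varepsilon$. Then $\mathcal C_{XX}=\mathbb EX^2=\mathbb EY^2=8$, while $\mathbb E[Y|X]=0$ and $\mu_{Y|x}=0$. Fix $x\ne0$ and take $\lambda=m^{-1/2}$, for which the claimed rate is $m^{-1/4}$. By the operator form,

$$
\hat\mu_{Y|x}=x\,\frac{m^{-1}\sum_i\varepsilon_ix_i^2+O_p(m^{-1})}{8+o_p(1)}.
$$

We have $\max_i x_i^2>m^{7/8}$ with probability $1-(1-1/m)^m\ge\frac12$. Given all the $x_i$ and the other signs, at least one choice of the sign at a maximizing index gives $|\sum_i\varepsilon_ix_i^2|\ge\max_ix_i^2$. So $|m^{-1}\sum_i\varepsilon_ix_i^2|>m^{-1/8}$ with probability at least $\frac14$, and the error is not $O_p(m^{-1/4})$. ■

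## 4. Applications of the Argument

We now reuse (5) in several neighboring settings. None of this is needed for Theorem 3.

**Uncentered operators.** Identity (5) requires only that $H$ be an orthogonal projection. Take $H=I$, delete the product of means from (2) and from the expression for $\Phi w$, and replace covariances by expectations of products. The same proofs then give Theorems 2 and 3 for uncentered operators and the weights $\beta=(K+m\lambda I)^{-1}\Upsilon^\top\varphi(x)$.

**Sum rule.** Let $v=\mathcal C_{XX}h$ with $h$ satisfying (4), and replace $\varphi(x)$ in (3) by an estimate $\hat v\in\mathcal F$ of $v$. The estimate may depend on the sample. In the proof, $r$ becomes $\hat v-\Upsilon w-\lambda h$, and $a$ becomes $\|\Upsilon w-\hat v\|\le\|\Upsilon w-v\|+\|\hat v-v\|$. Inequality (6) yields

$$
\|\Phi\beta-\mathcal C_{YX}h\|=O_p\Big(\frac{m^{-1/2}+\|\hat v-v\|}{\sqrt\lambda}+\sqrt\lambda\Big). \tag{7}
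$$

For $f$ and $g$ as in Theorem 2, its proof gives $\langle g,\mathcal C_{YX}h\rangle=\langle f,v\rangle$. When $v$ embeds a distribution $\Pi$, this is $\int f\,d\Pi$, the expectation of $g$ after passing $\Pi$ through the conditional distribution. Thus (7) bounds the error of the sum rule, which is the prediction step of a kernel filter.

**Well-specified models.** When the conditional expectations lie in $\mathcal F$, the Cauchy–Schwarz step can be sharpened.

**Theorem 5** *In the setting of Theorem 3, suppose that $\mathbb E[g(Y)|X=\cdot\,]$ has a version in $\mathcal F$ for every $g\in\mathcal G$. Suppose also that $\mathbb E\big[\|\phi(Y)-\mathbb E[\phi(Y)|X]\|^2\,\big|\,X\big]\le\sigma^2$ almost surely, for some constant $\sigma$. Then, for deterministic $\lambda=\lambda_m\ge1/m$,*

$$
\|\hat\mu_{Y|x}-\mu_{Y|x}\|_{\mathcal G}=O_p(m^{-1/2}+\lambda).
$$

**Proof** The maps $f\mapsto f(X)$ and $g\mapsto\mathbb E[g(Y)|X]$ are bounded from $\mathcal F$ and $\mathcal G$ into $L^2$. Let $Ag$ be the unique element of $\mathcal F$ that is orthogonal to the null space of the first map and satisfies $(Ag)(X)=\mathbb E[g(Y)|X]$ almost surely. The map $A$ is linear with closed graph, so it is bounded. Testing against an orthonormal basis of $\mathcal G$ gives $\mathbb E[\phi(Y)|X]=A^*\varphi(X)$.

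Put $\xi_i=\phi(y_i)-A^*\varphi(x_i)$, so that $\Phi d=A^*\Upsilon d+\sum_id_i\xi_i$. Given $x_1,\dots,x_m$, both $d$ and $r$ are fixed, and the $\xi_i$ are independent with mean zero. Identity (5) implies $\|\Upsilon d\|\le\|r\|$ and $\|d\|^2\le\|r\|^2/(4m\lambda)$. Therefore

$$
\mathbb E\big[\|\Phi d\|^2\,\big|\,x_1,\dots,x_m\big]\le\Big(\|A\|^2+\frac{\sigma^2}{4m\lambda}\Big)\|r\|^2 .
$$

Now $m\lambda\ge1$ and $\|r\|\le a+\lambda\|h\|$. The conditional Markov inequality gives $\|\Phi d\|=O_p(m^{-1/2}+\lambda)$, and adding $b$ finishes the proof. ■

The rate is thus $m^{-1/2}$ throughout the range $m^{-1}\le\lambda\le m^{-1/2}$. The variance condition holds whenever $l$ is bounded.

## 5. Related work

The closest earlier proof that we know is the analysis of the kernel sum rule by Fukumizu et al. (2013). They work with bounded kernels and uncentered operators, and they also treat stronger range conditions. Adapted to the present statement, their method writes the estimator in operator form and sets $R=(\mathcal C_{XX}+\lambda I)^{-1}$ and $\hat R=(\hat{\mathcal C}_{XX}+\lambda I)^{-1}$. The resolvent identity then splits the error into

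$$
(\hat{\mathcal C}_{YX}-\mathcal C_{YX})R\varphi(x)+\hat{\mathcal C}_{YX}\hat R(\mathcal C_{XX}-\hat{\mathcal C}_{XX})R\varphi(x)-\lambda\,\mathcal C_{YX}Rh.
$$

These terms are controlled by norm convergence of the empirical operators, spectral bounds for both resolvents, and Baker's (1973) factorization $\mathcal C_{YX}=\mathcal C_{YY}^{1/2}W\mathcal C_{XX}^{1/2}$ with $\|W\|\le1$, in its population and empirical forms. In our proof, (5) and Cauchy–Schwarz replace the operator form, the resolvent identity, both factorizations and the spectral bounds. No separate bias analysis is needed, and the empirical operators are applied only to the fixed function $h$.

Other analyses impose conditions on the conditional mean function or its operator in place of the range condition on $\varphi(x)$ (Song et al., 2010; Grünewälder et al., 2012; Talwai et al., 2022; Li et al., 2022). These are different statements, and our argument does not replace them. Klebanov et al. (2020) give a rigorous population theory for centered and uncentered operators. The closed graph step in Theorem 5 follows their work.

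Our proof combines two existing ideas. First, testing a regularized equation against its error is the classical way to analyze Tikhonov regularization under a source condition (Engl et al., 1996; see also Andreev et al., 2015). We apply it to the sample operator $\Upsilon H$, for which $w$ satisfies the source condition by construction.

Second, comparing fitted weights with ideal ones is standard in work on balancing weights (Kallus, 2020; Hirshberg et al., 2019; Hirshberg & Wager, 2021). That literature obtains $m^{-1/2}$ rates for scalar responses in well-specified models, and Theorem 5 is a Hilbert-valued counterpart. Relatedly, Xu et al. (2022) connect the sum rule weights to the density ratio estimator of Kanamori et al. (2012). Our contribution is to show that these two ideas reduce the consistency theorem to (1) and (5).

## 6. Conclusion

We have proved the consistency theorem for conditional embeddings using the variance of a sample mean, one completed square and the Cauchy–Schwarz inequality. The resulting bound is uniform in the regularization parameter and extends to the sum rule. Its main limitation is the range condition inherited from the original theorem, which can fail for common kernels such as the Gaussian (Fukumizu et al., 2013). It would be interesting to see how far the comparison of weights extends when that condition holds only approximately.
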